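## A SHORT PROOF OF THE ARGYROS–HILOUT THEOREM ON A THIRD-ORDER MULTIPOINT PROCESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the convergence theorem of Argyros and Hilout for a Newton–Chebyshev-type method in Banach spaces. Existence, uniqueness and error bounds are obtained under their Lipschitz, center-Lipschitz and majorizing conditions. Local order three is obtained at a simple solution where, for instance, the third derivative exists.

Both parts follow from one identity and one integral formula for the first-order Taylor remainder.

2020 *Mathematics Subject Classification.* 65J15, 65H10, 47J25.

*Key words and phrases.* Banach space, multipoint method, Taylor remainder, majorizing sequence, order of convergence.

### 1. INTRODUCTION

Let $\mathcal X$, $\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be non-empty, open and convex, and let $F:\mathcal D\to\mathcal Y$ be continuously Fréchet-differentiable. We consider the iterative solution of

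$$F(x)=0. \tag{1.1}$$

When (1.1) comes from a differential or integral equation, forming and inverting $F'$ is often the main expense. It is then attractive to raise the order of Newton's method by one more evaluation of $F$ alone. For a fixed $p\in(0,1]$, Ezquerro and Hernández [6] did this with the Newton–Chebyshev-type method (NCTM):

$$\begin{aligned}
y_n&=x_n-\Gamma_nF(x_n),\qquad \Gamma_n=F'(x_n)^{-1},\\
z_n&=x_n+p\,(y_n-x_n),\\
x_{n+1}&=x_n-p^{-2}\,\Gamma_n\big((p^2+p-1)F(x_n)+F(z_n)\big),\qquad n\ge0,
\end{aligned}$$

started at $x_0\in\mathcal D$.

Argyros and Hilout [3, Theorem 2.2] refined the analysis of [6] by means of a center-Lipschitz condition. Their proof, the only one of that theorem known to us, establishes the majorization by an induction with three separate cases. It takes uniqueness from [1], and the order from an error expansion in [6, Theorem 4.1]. Related methods are analyzed in [2], [9].

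Here the whole theorem is proved directly. We view (NCTM) as a Newton step perturbed by a rescaled Taylor remainder, and write this as an identity containing a free point $w$. At $w=x_{n+1}$ the identity drives a single induction on the residual, of the kind used by Ferreira and Svaiter [7] for Newton's method. At $w=x^*$ it expresses the error through two remainders whose quadratic parts cancel, so no expansion of the iteration is needed.

### 2. CONVERGENCE ANALYSIS FOR (NCTM)

Let $\ell_0,\ell>0$ and $\eta\ge0$. Put $L_0=\ell_0$ and $L_n=\ell$ for $n\ge1$. The majorizing sequences of [3] are given by $t_0=0$, $s_0=\eta$ and, for $n\ge0$,

$$t_{n+1}=s_n+\frac{L_n(s_n-t_n)^2}{2(1-\ell_0t_n)}, \tag{2.1}$$

$$s_{n+1}=t_{n+1}+\frac{L_n\big((s_n-t_n)^2+(t_{n+1}-t_n)^2\big)}{2(1-\ell_0t_{n+1})}. \tag{2.2}$$

If

$$\ell_0t_n<1\qquad(n\ge0), \tag{2.3}$$

then both fractions are non-negative. Hence $t_0\le s_0\le t_1\le s_1\le\cdots<1/\ell_0$, and the two sequences have a common limit $r_0\le1/\ell_0$.

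Open and closed balls are denoted by $U$ and $\overline U$. Besides elementary calculus, we use only the Banach lemma [8]: if $A\in\mathcal L(\mathcal X,\mathcal X)$ and $\|I-A\|\le q<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-q)$.

For $x_n\in\mathcal D$, let

$$R_n(w)=F(w)-F(x_n)-F'(x_n)(w-x_n)\qquad(w\in\mathcal D).$$

By the fundamental theorem of calculus, for $u,v\in\mathcal D$,

$$R_n(v)-R_n(u)=\int_0^1\big(F'(u+\theta(v-u))-F'(x_n)\big)(v-u)\,d\theta. \tag{2.4}$$

**Lemma 2.1.** *Let $x_n$ be any point of $\mathcal D$.*

(i) *Suppose that $\Gamma_n$ exists and $z_n\in\mathcal D$, and put $E_n=p^{-2}R_n(z_n)$. Then $x_{n+1}=y_n-\Gamma_nE_n$, and*

$$F(w)+F'(x_n)(x_{n+1}-w)=R_n(w)-E_n\qquad(w\in\mathcal D). \tag{2.5}$$

(ii) *If $\|F'(u)-F'(x_n)\|\le L\|u-x_n\|$ for all $u\in\mathcal D$, then*

$$\|R_n(v)-R_n(u)\|\le\frac L2\big(\|u-x_n\|+\|v-x_n\|\big)\|v-u\|\qquad(u,v\in\mathcal D). \tag{2.6}$$

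*In particular, $\|R_n(v)\|\le\frac L2\|v-x_n\|^2$.*

**Proof.** (i) Since $F'(x_n)(z_n-x_n)=-pF(x_n)$, we have $R_n(z_n)=F(z_n)+(p-1)F(x_n)$. The last line of (NCTM) therefore says that

$$F(x_n)+F'(x_n)(x_{n+1}-x_n)=-E_n.$$

Applying $\Gamma_n$ gives the first assertion. Adding $R_n(w)$ to both sides gives (2.5).

(ii) Use $\|u+\theta(v-u)-x_n\|\le(1-\theta)\|u-x_n\|+\theta\|v-x_n\|$ in (2.4). For the last assertion take $u=x_n$. ∎

We can now state the theorem. Its two parts are independent.

**Theorem 2.2.** *Let $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be as in Section 1, and let $p\in(0,1]$.*

(a) *Assume that $x_0\in\mathcal D$, that $\Gamma_0\in\mathcal L(\mathcal Y,\mathcal X)$ exists, and that for all $u,v\in\mathcal D$,*

$$\|\Gamma_0F(x_0)\|\le\eta, \tag{2.7}$$

$$\|\Gamma_0(F'(u)-F'(x_0))\|\le\ell_0\|u-x_0\|, \tag{2.8}$$

$$\|\Gamma_0(F'(u)-F'(v))\|\le\ell\|u-v\|. \tag{2.9}$$

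*Assume also (2.3) and $\overline U(x_0,r_0)\subseteq\mathcal D$. Then (NCTM) is well defined. The sequences $\{x_n\}$, $\{y_n\}$ stay in $\overline U(x_0,r_0)$ and converge to a solution $x^*\in\overline U(x_0,r_0)$ of (1.1), with*

$$\|x_n-x^*\|\le r_0-t_n,\qquad\|y_n-x^*\|\le r_0-s_n\qquad(n\ge0). \tag{2.10}$$

*No solution other than $x^*$ lies in $U(x_0,2/\ell_0-r_0)\cap\mathcal D$.*

(b) *Let $x^*\in\mathcal D$ be a solution of (1.1) with $F'(x^*)$ invertible. Assume that, for some bounded bilinear map $B$,*

$$F'(u)=F'(x^*)+B(u-x^*,\cdot)+O(\|u-x^*\|^2)\qquad(u\to x^*). \tag{2.11}$$

*(This holds with $B=F''(x^*)$ if $F'''(x^*)$ exists, or if $F''$ is Lipschitz near $x^*$.) Then there are $C,\delta>0$ such that, whenever $\|x_0-x^*\|\le\delta$, (NCTM) is well defined, converges to $x^*$, and satisfies*

$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^3\qquad(n\ge0). \tag{2.12}$$

**Proof.** (a) Replacing $F$ by $\Gamma_0F$ changes neither the iterates nor the solutions, so we may assume $F'(x_0)=I$. We show by induction that $x_n$ is defined and

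$$\|x_n-x_0\|\le t_n,\qquad\|F(x_n)\|\le(1-\ell_0t_n)(s_n-t_n). \tag{2.13}$$

For $n=0$ this is (2.7). Suppose it holds for $n$. Then $x_n\in\mathcal D$, and (2.8), (2.3) and the Banach lemma give $\|\Gamma_n\|\le1/(1-\ell_0t_n)$. Hence

$$\|y_n-x_n\|\le s_n-t_n, \tag{2.14}$$

so $y_n,z_n\in\overline U(x_0,s_n)\subseteq\mathcal D$. Lemma 2.1(ii) applies with $L=L_n$, by (2.8) if $n=0$ and by (2.9) otherwise. As $z_n-x_n=p(y_n-x_n)$, it gives $\|E_n\|\le\frac{L_n}2(s_n-t_n)^2$. Thus, by (2.1),

$$\|x_{n+1}-y_n\|=\|\Gamma_nE_n\|\le t_{n+1}-s_n. \tag{2.15}$$

It follows that $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ and $\|x_{n+1}-x_0\|\le t_{n+1}$, so $x_{n+1}\in\mathcal D$. Now (2.5) with $w=x_{n+1}$ yields

$$\|F(x_{n+1})\|=\|R_n(x_{n+1})-E_n\|\le\frac{L_n}2\big((t_{n+1}-t_n)^2+(s_n-t_n)^2\big).$$

By (2.2), the right-hand side equals $(1-\ell_0t_{n+1})(s_{n+1}-t_{n+1})$. This completes the induction.

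By (2.14) and (2.15), each step of $x_0,y_0,x_1,y_1,\dots$ is no longer than the corresponding step of $t_0,s_0,t_1,s_1,\dots$. The first sequence is therefore Cauchy, with a limit $x^*\in\overline U(x_0,r_0)$. Summing the steps from $x_n$, or from $y_n$, gives (2.10). Moreover $F(x^*)=0$, because $\|F(x_n)\|\le s_n-t_n\to0$.

If $w\in U(x_0,2/\ell_0-r_0)\cap\mathcal D$ is a solution, then $R_0(w)-R_0(x^*)=x^*-w$. So (2.6) gives

$$\|w-x^*\|\le\frac{\ell_0}2\big(\|w-x_0\|+r_0\big)\|w-x^*\|.$$

The factor in front of $\|w-x^*\|$ on the right is less than $1$, and hence $w=x^*$.

(b) Let $x_n$ be any point with $\varepsilon=\|x_n-x^*\|$ small. The implied constants below depend only on $F$, $x^*$ and $p$. By the continuity of $F'$ and the Banach lemma, $\Gamma_n$ exists and is $O(1)$.

For $\|k\|\le2\varepsilon$ and $\theta\in[0,1]$, condition (2.11) gives $F'(x_n+\theta k)-F'(x_n)=\theta B(k,\cdot)+O(\varepsilon^2)$. Hence, by (2.4),

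$$R_n(x_n+k)=\tfrac12B(k,k)+O(\varepsilon^3). \tag{2.16}$$

Put $e=x^*-x_n$ and $h=y_n-x_n$. The definition of $R_n$ gives $h-e=\Gamma_nR_n(x^*)$, which is $O(\varepsilon^2)$ by (2.16). In particular, for small $\varepsilon$ we have $\|ph\|\le2\varepsilon$ and $z_n\in\mathcal D$. Now (2.5) with $w=x^*$ yields

$$\begin{aligned}
F'(x_n)(x_{n+1}-x^*)&=R_n(x_n+e)-p^{-2}R_n(x_n+ph)\\
&=\tfrac12B(e,e)-\tfrac12B(h,h)+O(\varepsilon^3)=O(\varepsilon^3).
\end{aligned}$$

So there are $C,\delta>0$ such that the step is defined and satisfies (2.12) whenever $\varepsilon\le\delta$. Decrease $\delta$ until $C\delta^2\le\frac12$. Each step then at least halves the error, and (b) follows. ∎

*Remark 2.3.* We relate the statement and the proof to earlier work.

**Case 1.** The statement. Theorem 2.2 contains [3, Theorem 2.2].

- The sequences (2.1), (2.2) are those of [3, (2.1)–(2.4)]. The recursion [3, (2.2)] is printed for $n\ge2$, which leaves $t_2$ undefined. We read it for $n\ge1$, as it is used in [3, (2.28)].
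- Continuity of $F'$ is no extra restriction, since it follows from (2.9), which is assumed in [3].
- The further hypotheses $\ell_0r_0<1$ and $r_0<2/\ell_0$ of [3] are not needed. When the first holds, $x^*$ itself belongs to the uniqueness set.
- In part (b), [3] takes $F$ to be "sufficiently differentiable" and uses a formula containing $F'''$. Condition (2.11) holds whenever $F$ is three times differentiable.

**Case 2.** The proof. The order is obtained in [3] by quoting the expansion [3, (2.33)], with its explicit cubic term and fourth-order remainder. Here that computation is avoided altogether: the factor $p^{-2}$ undoes the scaling of the quadratic form in (2.16), and no cubic term is calculated. The value of that term is not part of the theorem.

In part (a), (2.5) and (2.13) replace the chain of identities [3, (2.23)–(2.26)] and the separate treatment of $m=0$, $m=1$ and general $m$. Each of (2.1), (2.2) is used exactly once in the induction. The estimate (2.6) that controls the step also gives uniqueness.

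**Case 3.** Sources of the ingredients. The formula for $x_{n+1}-y_n$ and the case $w=x_{n+1}$ of (2.5) appear in integral form as [3, (2.25), (2.26)]. What we add is the free point $w$, which lets the same identity prove (b). The normalization $F'(x_0)=I$ and the form of the invariant (2.13) follow [7]. Describing a step by its linear residual, here $-E_n$, is the viewpoint of inexact Newton methods [4]. Inequality (2.6) is classical [5, Section 4.1], and the use of the center-Lipschitz constant for uniqueness is as in [1].

**Case 4.** Other corrections. The proof of (a) needs only that $x_{n+1}=y_n-\Gamma_nE_n$ with $\|\Gamma_0E_n\|\le\frac{L_n}2\|y_n-x_n\|^2$, in the original normalization. Under the same hypotheses, (a) therefore remains true if $p\in(0,1]$ changes from step to step. For twice differentiable $F$ it also covers Chebyshev's method, in which $E_n=\frac12F''(x_n)(y_n-x_n,y_n-x_n)$.

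### CONCLUSION

The step of (NCTM) is described by the single identity (2.5). Evaluated at the next iterate, it gives the semilocal theorem of [3] under the hypotheses of Theorem 2.2(a). Evaluated at a simple solution satisfying (2.11), it gives order at least three. No earlier convergence theorem or error expansion is used.

### REFERENCES

1. I.K. Argyros, On the Newton–Kantorovich hypothesis for solving equations, *J. Comput. Appl. Math.* 169 (2004), 315–332.
2. I.K. Argyros, J.A. Ezquerro, J.M. Gutiérrez, M.A. Hernández, S. Hilout, On the semilocal convergence of efficient Chebyshev–Secant-type methods, *J. Comput. Appl. Math.* 235 (2011), 3195–3206.
3. I.K. Argyros, S. Hilout, On multipoint iterative processes of efficiency index higher than Newton's method, *J. Nonlinear Sci. Appl.* 2 (2009).
4. R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* 19 (1982), 400–408.
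5. J.E. Dennis, R.B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, 1983.
6. J.A. Ezquerro, M.A. Hernández, An optimization of Chebyshev's method, *J. Complexity* 25 (2009), 343–361.
7. O.P. Ferreira, B.F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704.
8. L.V. Kantorovich, G.P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.
9. Á.A. Magreñán Ruiz, I.K. Argyros, Two-step Newton methods, *J. Complexity* 30 (2014), 533–553.
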